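# Signed Weights for One-Shot Federated Learning: Exact Efficiency and a log³ m Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated learning, each of $m$ nodes sends its empirical risk minimizer and its sample size to a server. The standard average attains the centralized rate when the mean sample size $\bar n$ is at least of order $m$. We determine how much smaller the nodes can be when their sizes are unbalanced, and at what cost. For convex analytic losses and $\bar n=m^\gamma$, we find the limit of the minimax ratio to the centralized mean squared error (MSE), over all aggregation rules, for all $\gamma>0$ outside a discrete set. The limit is a reciprocal Christoffel function of the size distribution, and signed weights depending only on the sizes attain it. It stays bounded as $\gamma\to0$ exactly when an associated moment problem is indeterminate, as happens for lognormal sizes. For these sizes, the centralized rate is attainable if and only if $\bar n=\Omega(\log^3m)$. Beyond this threshold the ratio is asymptotically at most $\prod_{j\ge1}(1-e^{-j\sigma^2})^{-1}$, where $\sigma^2$ is the variance of the log-size. This constant is sharp, and is about $1.98$ for $\sigma=1$.

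**Keywords:** Federated Learning; Bias Correction; Minimax Efficiency; Christoffel Function; Moment Problem

## 1 Introduction

A centralized estimator built on $N$ observations has an MSE of order $1/N$. When the observations stay on $m$ nodes and only the fitted parameters are shared, averaging recovers the centralized variance. It does not remove the local bias, which is of order $1/n_i$ on a node with $n_i$ observations. The bias therefore dominates once the number of nodes exceeds their typical size.

Garin, Evgeniou and Vayatis study this constraint for random, unbalanced sample sizes. They show that the standard weights $n_i/N$ attain the centralized rate when the mean size is $\Omega(m)$. For smaller nodes they propose FESC, a convex weighting that keeps the largest nodes. In experiments with lognormal sizes of mean $m^\gamma$, it improves on the standard weights. They also report that accuracy increases with the dispersion of the sizes.

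Dispersion has a second use, which convex weights cannot exploit. Nodes of different sizes observe the same bias curve at different points, so the server can extrapolate that curve to infinite sample size. This raises two questions: (i) what is the exact price of aggregation, as a function of the size distribution, and (ii) how small can the nodes be before every aggregation rule loses the centralized rate?

Section 2 reviews related work and Section 3 gives the setting. Section 4 presents the weights and the answers to both questions. Section 5 evaluates the constants, and Section 6 contains the proofs.

## 2 Related works

For nodes of equal size $n$, Zhang et al. (2013) prove that averaging attains the centralized rate when $m=O(n)$, and that a subsampling correction at the nodes extends this to $m=O(n^2)$. Rosenblatt and Nadler (2016) give exact error expansions for the average. Gu and Chen (2022) and Guerre and Wang (2026) treat heterogeneous nodes and estimated weights, again with polynomial limits on $m$. Tepavčević et al. (2026) give necessary and sufficient conditions for sample-size weighting when the server also holds data.

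Nonlinear rules have been studied in known parametric models. Liu and Ihler (2014) bound the second-order loss from combining a fixed number of maximum likelihood estimators. Wang et al. (2022) refit on data simulated from the local fits, which reduces the bias to order $n^{-2}$ up to logarithms. Salehkaleybar et al. (2021) let the nodes design their messages under a bit budget. We keep the messages of Garin et al., namely the unmodified minimizer and the sample size, and optimize over everything the server can do with them.

Cancelling bias across sample sizes is Richardson extrapolation, as in the generalized jackknife (Schucany et al. (1971); Jiao and Han (2020)). In degree one, our estimator is essentially the meta-regression of Stanley and Doucouliagos (2014). Our contributions are the matching lower bounds for arbitrary rules, the analysis at growing degree, and the resulting threshold.

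The proofs borrow several classical ideas. The lognormal Christoffel function belongs to the theory of Stieltjes–Wigert polynomials (Szegő (1975), §2.7). The upper bound uses Phragmén–Lindelöf arguments from weighted approximation (Koosis (1988)) and the incomplete polynomials of Lorentz (1977). The lower bounds use Fourier inversion in the manner of Lugannani and Rice (1980). A cubic scale also appears in Zhandry's (2012) estimate for polynomials bounded at the reciprocals of the integers.

## 3 Setup and main assumptions

### 3.1 Federated statistics

Fix $d\ge1$ and $\Theta=[-1,1]^d$. A *problem* consists of a loss $\ell(\theta;z)$ and the law of an observation $Z$. Its risk is $R(\theta)=\mathbb E\ell(\theta;Z)$, with minimizer $\theta^*$. Node $i$ holds $n_i$ independent copies of $Z$ and sends $n_i$ and a minimizer $\hat\theta_i$ of its empirical risk over $\Theta$. Nodes are independent. We write

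$$N=\sum_i n_i,\qquad H=\nabla^2R(\theta^*),\qquad V=H^{-1}\operatorname{Cov}(\nabla\ell(\theta^*;Z))H^{-1}.$$

The centralized MSE is asymptotic to $\operatorname{tr}V/N$, by Theorem 1 below. Let $\mathcal P$ be the class of problems defined in Section 3.2.

**Definition 1** (Inflation factor). An aggregation rule $T$ is any measurable function of $(n_i,\hat\theta_i)_{i\le m}$. For given sample sizes, set

$$\mathcal E_m(T)=\sup_{\mathcal P}\frac{N\,\mathbb E\|T-\theta^*\|^2}{\operatorname{tr}V},\qquad \mathcal E_m^*=\inf_T\mathcal E_m(T).$$

**Definition 2** (Random sizes). Unless stated otherwise, $n_i=\lceil\bar nW_i\rceil$, where $\bar n\ge1$ depends on $m$. The $W_i$ are independent of the data and are i.i.d. copies of a fixed $W>0$, with $\mathbb EW=1$ and $\mathbb EW^j<\infty$ for all $j\in\mathbb Z$. The sizes are *lognormal* if $\log W\sim\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma>0$.

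The MSE is conditional on the sizes, so $\mathcal E_m^*$ is random. Its limits are taken in probability as $m\to\infty$. Define a probability measure $\mu$ and its reciprocal Christoffel function at zero by

$$\int f\,d\mu=\mathbb E[Wf(1/W)],\qquad \frac1{K_k}=\inf\Big\{\int p^2d\mu:\ \deg p\le k,\ p(0)=1\Big\}.$$

Thus $1=K_0\le K_1\le\dots\le K_\infty:=\sup_kK_k\le\infty$.

**Main result of the paper: the exact cost of lognormal sizes.** With $q=e^{-\sigma^2}$, Theorems 3 to 5 give

$$\mathcal E_m^*\longrightarrow
\begin{cases}
1 & \text{if } \bar n=m^\gamma,\ \gamma>1,\\[2pt]
\prod_{j=1}^k(1-q^j)^{-1} & \text{if } \bar n=m^\gamma,\ \frac1{2k+1}<\gamma<\frac1{2k-1},\ k\ge1,\\[2pt]
\prod_{j=1}^\infty(1-q^j)^{-1} & \text{if } \bar n=m^{o(1)},\ \bar n/\log^3m\to\infty,\\[2pt]
\infty & \text{if } \bar n/\log^3m\to0.
\end{cases}$$

At $\bar n\asymp\log^3m$, the inflation factor is bounded.

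### 3.2 Regularity Assumptions

Fix $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant. The class $\mathcal P$ consists of the problems satisfying the following.

**Assumption 1** (Convexity). Each $\ell(\cdot;z)$ is convex and continuous on $\Theta$, and $\theta^*\in[-\frac12,\frac12]^d$.

**Assumption 2** (Analyticity). Each $\nabla\ell(\cdot;z)$ extends holomorphically to $\mathbb B=\{\theta\in\mathbb C^d:\|\theta-\theta^*\|<1/\Lambda\}$, and

$$\mathbb E\exp\Big(\Lambda^{-1}\sup_{\theta\in\mathbb B}\|\nabla\ell(\theta;Z)\|\Big)\le2.$$

**Assumption 3** (Nondegeneracy). $H\succeq I_d/\Lambda$ and $\operatorname{tr}V\ge1/\Lambda$.

Assumption 2 is stronger than the smoothness required by Garin et al., because we cancel bias terms of all orders. For suitable $\Lambda$, it holds for least squares and fixed-penalty ridge regression with sub-Gaussian data, and for logistic regression with bounded features. The model need not be well specified.

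The letters $c,C$ denote positive constants that may change from line to line. We write $\Phi,\varphi$ for the standard normal distribution function and density.

## 4 Federated Estimation with Signed Weights

### 4.1 Bounds on Local MSE and Local Bias

We start from a version of the classical bias expansion that is uniform in its order.

**Theorem 1.** *There is $C_*=C_*(d,\Lambda)\ge1$ such that, for every problem in $\mathcal P$, the minimizer $\hat\theta$ computed from $n$ observations satisfies*

$$\big|n\,\mathbb E\|\hat\theta-\theta^*\|^2-\operatorname{tr}V\big|\le C_*n^{-1/2}.$$

*For every $k\ge0$ there are $\mathbb R^d$-valued polynomials $b,\tilde b$ of degree at most $k$, vanishing at zero and independent of $n$, such that*

$$\|\mathbb E\hat\theta-\theta^*-b(1/n)\|\le C(k,d,\Lambda)\,n^{-k-1}\qquad(n\ge1),\tag{1}$$

$$\|\mathbb E\hat\theta-\theta^*-\tilde b(1/n)\|\le(C_*k/n)^{k/2}\qquad(n\ge k\ge1).\tag{2}$$

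### 4.2 Optimization of the Weights

Set $n_0=e^2C_*\lceil\log m\rceil$ and discard the nodes with $n_i<n_0$. On the others, we minimize $\sum_iw_i^2/n_i$ over real weights subject to

$$\sum_iw_i=1,\qquad \sum_iw_in_i^{-j}=0\quad(1\le j\le k).\tag{3}$$

Put $x_i=\bar n/n_i$ and

$$\hat\mu=\sum_{n_i\ge n_0}\frac{n_i}N\delta_{x_i},\qquad \hat M=\Big(\int x^{j+l}d\hat\mu\Big)_{0\le j,l\le k}.$$

The matrix $\hat M$ is invertible when at least $k+1$ distinct sizes are retained. Lagrange multipliers then give

$$w_i=\frac{n_i}N\sum_{j=0}^k(\hat M^{-1})_{0j}\,x_i^j,\tag{4}$$

$$\hat K:=N\sum_i\frac{w_i^2}{n_i}=(\hat M^{-1})_{00}=\max\Big\{p(0)^2:\ \deg p\le k,\ \int p^2d\hat\mu\le1\Big\}.$$

The weights do not depend on the scale $\bar n$, so the server need not know it.

**Algorithm 1** (Aggregation with signed weights)

**Require:** a degree $k$ and the cutoff $n_0$.

1. Each node sends $(n_i,\hat\theta_i)$.
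2. The server computes the weights (4).
3. It returns $T_k=\sum_{n_i\ge n_0}w_i\hat\theta_i$, or $0$ if $\hat M$ is singular.

Equivalently, $T_k$ is the intercept in a weighted polynomial regression of $\hat\theta_i$ on $1/n_i$.

**Proposition 2.** *Let $r(n)$ be the right-hand side of (1), or that of (2) if $1\le k\le n_0$. If $\hat M$ is invertible, then*

$$\mathcal E_m(T_k)\le\hat K\Big(1+\Lambda C_*n_0^{-1/2}+\Lambda\sum_{n_i\ge n_0}n_i\,r(n_i)^2\Big).$$

*Proof.* By independence and Theorem 1, the variance is at most $(\hat K/N)(\operatorname{tr}V+C_*n_0^{-1/2})$. The constraints (3) remove the polynomial part of the bias. By Cauchy–Schwarz, the remaining squared bias is at most $(\hat K/N)\sum_{n_i\ge n_0}n_ir(n_i)^2$. ∎

### 4.3 Optimality among All Aggregation Rules

The next theorem answers question (i).

**Theorem 3.** *Suppose that $\log\bar n/\log m\to\gamma\in[0,\infty)$, and fix $k\ge0$.*

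*(a) If $(2k+1)\gamma>1$ and $K_k<\infty$, then $\mathcal E_m(T_k)\le K_k+o_{\mathbb P}(1)$.*

*(b) If $(2k-1)\gamma<1$, then $\mathbb P(\mathcal E_m^*\ge c)\to1$ for every $c<K_k$.*

*In particular, $\mathcal E_m^*\to K_k$ when $(2k-1)\gamma<1<(2k+1)\gamma$.*

The following two answer question (ii).

**Theorem 4.** *There are absolute constants $\delta,C>0$ such that, for arbitrary sizes with $1\le n_i\le m^\delta$,*

$$\frac1{\mathcal E_m^*}\le\frac{C\sum_in_i^2}{N\log^3m}+o(1),$$

*uniformly in the sizes. Hence $\mathcal E_m^*\to\infty$ whenever $\bar n=o(\log^3m)$, for every $W$ in Definition 2.*

**Theorem 5.** *For lognormal sizes, $K_k=\prod_{j=1}^k(1-q^j)^{-1}$ with $q=e^{-\sigma^2}$. Moreover:*

*(a) If $\bar n=\Omega(\log^3m)$, then $\mathcal E_m(T_{\lceil\log m\rceil})=O_{\mathbb P}(1)$.*

*(b) If $\bar n/\log^3m\to\infty$, then $\mathcal E_m(T_{\lceil\log m\rceil})\le K_\infty+o_{\mathbb P}(1)$.*

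### 4.4 Discussion

#### 4.4.1 Sample Size Constraint

For lognormal sizes, the sufficient condition $\bar n=\Omega(m)$ is replaced by the necessary and sufficient condition $\bar n=\Omega(\log^3m)$. Unbalanced sizes are essential to this gain. If $W$ is constant, then $K_1=\infty$, and no rule attains the centralized rate for any $\gamma<1$. Negative weights are also essential.

**Corollary 6.** *Let $\bar n=m^\gamma$ with $0<\gamma<1$. There is one problem in $\mathcal P$ on which every convex weighting determined by the sizes has $N\cdot\mathrm{MSE}\ge m^{1-\gamma-o_{\mathbb P}(1)}$.*

This applies to the standard weights, to FESC with any nonrandom hyperparameter, and to its oracle version.

#### 4.4.2 Moment Problem

A measure is *indeterminate* if another measure on $\mathbb R$ has the same moments. Classically, $K_\infty<\infty$ if $\mu$ is indeterminate, while $1/K_k\to\mu(\{0\})$ otherwise (Akhiezer (1965), Chapter 2). Since $\mu(\{0\})=0$, Theorem 3 has the following consequence.

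**Corollary 7.** *There is a constant $K$ such that $\mathcal E_m^*\le K+o_{\mathbb P}(1)$ for $\bar n=m^\gamma$ and every $\gamma>0$ if and only if $\mu$ is indeterminate. The least such constant is $K_\infty$. If $\mu$ is determinate, then $\mathcal E_m^*\to\infty$ whenever $\bar n=m^{o(1)}$.*

For example, if $W$ is bounded away from zero, then $\mu$ has compact support and is determinate. The polylogarithmic threshold therefore depends on nodes much smaller than average. These are the first nodes that water-filling discards.

## 5 Numerical Values

The table evaluates the limit of $\mathcal E_m^*$ for lognormal sizes from the formula in Theorem 5. Garin et al. simulate the size distribution with $\sigma^2=1$.

| Regime | $\sigma^2=1/2$ | $\sigma^2=1$ | $\sigma^2=2$ |
|---|---|---|---|
| $1/3<\gamma<1$ | 2.541 | 1.582 | 1.157 |
| $1/5<\gamma<1/3$ | 4.021 | 1.830 | 1.178 |
| $1/7<\gamma<1/5$ | 5.175 | 1.925 | 1.181 |
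| $\log^3m\ll\bar n=m^{o(1)}$ | 7.415 | 1.982 | 1.181 |

Each limit decreases strictly with $\sigma$, which gives an exact form to the observed benefit of dispersion.

## 6 Proofs

We use the following law of large numbers. If $\bar n/\log m\to\infty$ and $f$ is continuous with polynomial growth on $[0,\infty)$, then

$$\frac1N\sum_in_if(x_i)\to\int f\,d\mu\quad\text{in probability}.\tag{5}$$

This remains true if the sum is restricted to $n_i\ge n_0$, or if $x_i$ is replaced by $\bar n/(n_i+L)$ with $0\le L=O(\log m)$. In each case the summand divided by $\bar n$ tends to $W_if(1/W_i)$ in $L^1$, by dominated convergence. The moment assumptions also give $\max_i|\log W_i|=o_{\mathbb P}(\log m)$.

### 6.1 Proof of Theorem 1

Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic maps $\mathbb B\to\mathbb C^d$. The variables $\xi_j=\nabla\ell(\cdot;Z_j)-\nabla R$ are centered in $\mathcal H$ and have subexponential norms. For their mean $\bar\xi$, Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1986)) gives $\mathbb P(\|\bar\xi\|>t)\le2e^{-cn\min(t,t^2)}$. Hence

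$$(\mathbb E\|\bar\xi\|^J)^{1/J}\le C\big(\sqrt{J/n}+J/n\big)\qquad(J\ge1).\tag{6}$$

On the ball of half the radius, the values and first derivatives of $f\in\mathcal H$ are bounded by $C\|f\|$. So there is $r=r(d,\Lambda)>0$ such that, for $\|f\|<2r$, the map

$$\theta\mapsto\theta-H^{-1}(\nabla R+f)(\theta)$$

is a $\frac12$-contraction of a fixed small closed complex ball around $\theta^*$. Write its fixed point as $\theta^*+F(f)$. As a uniform limit of iterates, $F$ is bounded and holomorphic. Its expansion $F=\sum_{j\ge1}F_j$ into homogeneous polynomials satisfies

$$\|F_j(f)\|\le C(\|f\|/2r)^j,\qquad F_1(f)=-H^{-1}f(\theta^*).$$

If $\|\bar\xi\|\le r$, then $\theta^*+F(\bar\xi)$ is a real critical point of the convex empirical risk, with invertible Hessian. It therefore equals $\hat\theta$, and

$$\Big\|\hat\theta-\theta^*-\sum_{j<J}F_j(\bar\xi)\Big\|\le C(\|\bar\xi\|/r)^J.\tag{7}$$

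Inequality (7) also holds when $\|\bar\xi\|>r$, by the bound on $F_j$ and the boundedness of $\Theta$. Since $n\mathbb E\|F_1(\bar\xi)\|^2=\operatorname{tr}V$, taking $J=2$ and using (6) proves the MSE estimate.

Now expand $\mathbb EF_j(\bar\xi)$ multilinearly. A term vanishes if some observation occurs in it exactly once. Grouping the other terms by their pattern of equal indices gives a combination of the quantities $n^{-j}n(n-1)\cdots(n-l+1)$ with $1\le l\le j/2$. Thus $\mathbb EF_j(\bar\xi)$ is a polynomial in $1/n$ of degree less than $j$, without constant term. Its coefficients are bounded in terms of $j,d,\Lambda$.

Taking $J=k$ in (6) and (7) gives (2). Taking $J=2k+2$ and dropping the powers above $k$ gives (1). ∎

### 6.2 Proofs of Theorems 3(a) and 5

**Proof of Theorem 3(a).** Since $K_k<\infty$, the support of $\mu$ has more than $k$ points, so its moment matrix is invertible. By (5), $\hat K\to K_k$. Also $\sum_in_i^{-2k-1}=O_{\mathbb P}(m\bar n^{-2k-1})\to0$. Apply Proposition 2 with (1). ∎

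Theorem 5 needs the following lemma, proved in Section 6.4.

**Lemma 1.** *Let $\mu$ be lognormal. If $f\in L^2(\mu)$ is entire, real on $\mathbb R$, and satisfies $|f(z)|\le Ce^{C|z|^{1/4}}$, then $f(0)^2\le K_\infty\int f^2d\mu$.*

**Proof of Theorem 5.**

*Step 1: the constants.* The measure $\mu$ is lognormal, with moments $\int x^jd\mu=q^{-\binom j2}$. Define $p(x)=\sum_jc_jx^j$ by

$$\sum_jc_jq^{-\binom j2}z^j=\prod_{j=1}^k(1-q^jz).$$

Then $p(0)=1$ and $\int x^lp\,d\mu=q^{-\binom l2}\prod_{j=1}^k(1-q^{j-l})$. So $p$ is orthogonal to $x,\dots,x^k$ and attains the infimum defining $K_k$. Its squared norm is $\int p\,d\mu=\prod_{j\le k}(1-q^j)$.

From now on $k=\lceil\log m\rceil$. With (2), the sum in Proposition 2 is at most $mn_0e^{-2k}\to0$. It remains to bound $\hat K$.

*Step 2: the sizes fill a grid.* For $\tau>0$, set $S=(4k/\tau)^2$ and $h=1/(160\max(1,\tau))$. Choose $\tau$ so that, for large $m$,

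$$S\le k^3,\qquad n_0S\le\bar n,\qquad S^{3/2}\le h\bar n.$$

In case (a), a large constant $\tau$ works. In case (b), we let $\tau\to0$ sufficiently slowly. In both cases $h$ is eventually constant and $S\to\infty$.

Let $I_j=[(j-1)h,jh]$ for $1\le j\le\sqrt S/h$. Suppose that $W_i^{-1/2}$ lies in the upper half of $I_j$. Then

$$n_i\ge\frac{\bar n}{(jh)^2}\ge n_0,\qquad 0\le W_i^{-1/2}-\sqrt{x_i}\le\frac{S^{3/2}}{2\bar n}\le\frac h2,$$

so node $i$ is retained and $\sqrt{x_i}\in I_j$. For each $i$, this event has probability at least $e^{-C\log^2(j+1)}\ge m^{-1/2}$. Chernoff's inequality and a union bound show that, with probability tending to one, $N\le2m\bar n$ and

$$\hat\mu\{x:\sqrt x\in I_j\}\ge e^{-C\log^2(j+1)}\quad\text{for all }j.\tag{8}$$

Work on this event. There are more than $k$ distinct retained sizes, so $\hat M$ is invertible. Let $p\ne0$ have degree at most $k$ and $\int p^2d\hat\mu\le1$. By (8), each $I_j$ contains a point $v_j$ with

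$$|p(v_j^2)|\le C_1e^{\sqrt{v_j}},\tag{9}$$

where $C_1$ depends only on $\sigma$ and $h$.

*Step 3: a bound independent of the degree.* Put

$$Q(x)=p(x)(1-x/S)^k,\qquad U(y)=Q\big(S\sin^2(y/\sqrt S)\big),\qquad M=\max_{y\in\mathbb R}|U(y)|e^{-\sqrt{|y|}}.$$

The function $U$ is an even trigonometric polynomial with frequencies in $[-\tau,\tau]$. By symmetry and periodicity, $M$ is attained at some $y_*\in[0,\pi\sqrt S/2]$.

Chebyshev's bound on the growth of a polynomial outside an interval gives

$$\max_{[0,S]}|p|\le6^k\max_{[0,S/2]}|p|\le12^k\max_{[0,S/2]}|Q|.$$

Thus $|Q|\le(3/4)^k\max_{[0,S/2]}|Q|$ on $[15S/16,S]$. Maximality of $y_*$ forces $\sin^2(y_*/\sqrt S)<15/16$.

On $[0,\pi\sqrt S/2]$, the map $y\mapsto\sqrt S\sin(y/\sqrt S)$ has derivative at least $1/5$ wherever $\sin^2(y/\sqrt S)\le24/25$. For large $m$, some $v_j$ is therefore the image of a point $y'$ with $|y'-y_*|\le5h$. Since $v_j\le y'$, (9) gives $|U(y')|\le eC_1e^{\sqrt{y_*}}$.

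The function $U(y)e^{i\tau y}e^{-\sqrt{-2iy}}$ is bounded and holomorphic in the upper half-plane, and has modulus at most $M$ on $\mathbb R$. The Phragmén–Lindelöf principle and evenness give

$$|U(y)|\le M\exp\Big(\tau|\operatorname{Im}y|+\sqrt{|y|+|\operatorname{Im}y|}\Big)\qquad(y\in\mathbb C).\tag{10}$$

For real $y$ with $|y-y_*|\le1$, Cauchy's estimate with radius $1/\max(1,\tau)$ yields

$$|U'(y)|\le e^{1+\sqrt3}\max(1,\tau)\,|U(y_*)|\le\frac{|U(y_*)|}{10h}.$$

Hence $|U(y_*)|\le|U(y')|+\frac12|U(y_*)|$, and $|p(0)|\le M\le2eC_1$. This proves (a).

*Step 4: the limit.* In case (b), every subsequence has a further subsequence along which, almost surely, (8) eventually holds and $\hat\mu\to\mu$ weakly. Fix such a realization. Let $p_m$ attain $\hat K$, and pass to a subsequence along which $\hat K$ tends to its upper limit.

By (10), the corresponding functions $U_m$ form a normal family. A subsequence converges locally uniformly to an even entire function, which we write as $f(y^2)$. Since $\tau\to0$, we have $|f(z)|\le Ce^{\sqrt2|z|^{1/4}}$.

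Both $S\sin^2(y/\sqrt S)\to y^2$ and $(1-x/S)^k\to1$ hold locally uniformly. So $p_m\to f$ uniformly on compact subsets of $[0,\infty)$, and $\int f^2d\mu\le1$. Lemma 1 gives $\limsup\hat K=f(0)^2\le K_\infty$. ∎

### 6.3 Proofs of Theorems 3(b) and 4, and of Corollary 6

It suffices to take $d=1$, since further coordinates can be given the deterministic loss $\theta_j^2/2$. We may assume that rules take values in $[-1,1]$.

We use the van Trees inequality (Gill and Levit (1995)) in the following form. Suppose that a regular family indexed by $u\in[-\varepsilon,\varepsilon]$ has Fisher information at most $I$, and that $\vartheta$ is $C^1$ with $|\vartheta'|\ge c$. Then every estimator $T$ satisfies

$$\sup_u\mathbb E_u(T-\vartheta(u))^2\ge\frac{c^2}{I+\pi^2/\varepsilon^2}.\tag{11}$$

A nonlinear rule could try to infer the bias from the shape of the local sampling distributions. The next lemma rules this out: any small polynomial bias can occur together with an essentially Gaussian shape. *Clipping* means projection onto $[-1,1]$.

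**Lemma 2.** *Fix $k\ge0$ and $J\ge1$. There are $c,C>0$ with the following property. Let $|\theta|\le1/2$, and let $b$ be a real polynomial of degree at most $k$, with $b(0)=0$ and coefficients bounded by $c$. Then some problem in $\mathcal P$ has $\theta^*=\theta$ and $V=1$, and for every $n$ the law of its empirical minimizer is within total variation distance $Cn^{-J}$ of the clipped $\mathcal N(\theta+b(1/n),1/n)$ law.*

The second lemma allows the degree to grow.

**Lemma 3.** *There is an absolute $\delta>0$ with the following property. Let $L=\lfloor\delta\log m\rfloor$ and $1\le n_i\le m^\delta$. Let $p(z)=\sum_{j\le L}c_jz^j$ be real, with $c_0=1$ and $\sum_j|c_j|\le6^L$. Then, uniformly in $p$ and the sizes,*

$$\frac1{\mathcal E_m^*}\le\frac{1+o(1)}N\sum_in_i\,p\Big(\frac L{n_i+L}\Big)^2+o(1).$$

**Proof of Theorem 4.** Define $p$, of degree $L$, by

$$p(\sin^2\phi)=\frac{\sin((2L+1)\phi)}{(2L+1)\sin\phi}.$$

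Then $p(0)=1$, and $p(z)^2\le\min(1,1/(4L^2z))$ on $(0,1]$. All roots are positive, so $\sum_j|c_j|=p(-1)\le6^L$ by Chebyshev's bound. Since $p(L/(n+L))^2\le(n+L)/(4L^3)$, Lemma 3 gives the inequality.

Under Definition 2 with $\bar n=o(\log^3m)$, we have $\sum_in_i^2/N=O_{\mathbb P}(\bar n)$, and $\max_in_i\le m^\delta$ with probability tending to one. This gives the last assertion. ∎

**Proof of Theorem 3(b).** Fix $p$ with $\deg p\le k$ and $p(0)=1$. It suffices to show that $1/\mathcal E_m^*\le\int p^2d\mu+o_{\mathbb P}(1)$.

First let $\gamma>0$, and set $\varepsilon=(m\bar n)^{-1/2}\log m$. For $|u|\le\varepsilon$, apply Lemma 2 with $\theta=u$ and $b(z)=u(p(\bar nz)-1)$. The coefficients of $b$ are $O(\varepsilon\bar n^k)$, which tends to zero because $(2k-1)\gamma<1$.

Choose $J$ so large that $N\sum_in_i^{-J}\to0$ in probability. Up to an error $o_{\mathbb P}(1/N)$ in the MSE, the server then observes clipped independent $\mathcal N(up(x_i),1/n_i)$ variables. Before clipping, their Fisher information is $\sum_in_ip(x_i)^2$. As $N\varepsilon^2\to\infty$, (11) and (5) give the claim.

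Now let $\gamma=0$. Along the indices with $\bar n\le\log^2m$, use Theorem 4. Along the others, apply Lemma 3 to $z\mapsto p(\bar nz/L)$, whose coefficients are at most $m^{o(1)}$, and use (5). ∎

**Proof of Corollary 6.** Apply Lemma 2 with $\theta=0$, $b(z)=cz$ and $J=2$. Then $\mathbb E\hat\theta_i=c/n_i+O(n_i^{-2})$. All the sizes are $m^{\gamma+o_{\mathbb P}(1)}$, so every convex combination has bias at least $m^{-\gamma-o_{\mathbb P}(1)}$. ∎

### 6.4 Proofs of the lemmas

**Proof of Lemma 1.** Rescaling $x$ does not change $K_\infty$, so assume that $\log x\sim\mathcal N(0,\sigma^2)$ under $\mu$. The entire function $g(w)=f(e^w)e^{-w^2/(4\sigma^2)}$ is square-integrable on $\mathbb R$. By periodicity of $f(e^w)$, it is square-integrable on every line $\operatorname{Im}w\in2\pi\mathbb Z$.

For $\phi$ of norm one in $L^2[0,1]$, consider $\int_0^1g(w+u)\phi(u)\,du$. On the lines $\operatorname{Im}w=-2\pi,0,2\pi,4\pi$, it is bounded independently of $\phi$. Between them it is $O(\exp(Ce^{|\operatorname{Re}w|/4}))$. In a strip of width $2\pi$, the Phragmén–Lindelöf principle allows any exponent below $1/2$ in place of $1/4$. The same bound therefore holds between the lines.

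Taking the supremum over $\phi$ and using the mean value inequality, we see that $g$ is bounded for $0\le\operatorname{Im}w\le2\pi$. Thus $|f(z)|\le C\exp(\log^2|z|/(4\sigma^2))$. Cauchy's estimate on $|z|=e^{2\sigma^2j}$ bounds the $j$th Taylor coefficient of $f$ by $Ce^{-\sigma^2j^2}$.

Since $\|x^j\|_{L^2(\mu)}=e^{\sigma^2j^2}$, the Taylor series of $f(rx)$ converges in $L^2(\mu)$ for $0<r<1$. Applying the definition of $K_\infty$ to its partial sums gives

$$f(0)^2\le K_\infty\int f(rx)^2d\mu=K_\infty\,e^{-\log^2r/(2\sigma^2)}\int f(x)^2x^{(\log r)/\sigma^2}d\mu.$$

Let $r\uparrow1$. Dominated convergence applies because $f$ is bounded on $[0,1]$ and $\mu$ has all negative moments. ∎

Lemmas 2 and 3 rest on one construction. Let $\psi(t)=\partial_t\ell(t;Z)$ be strictly increasing, and let $\psi_1,\dots,\psi_n$ be independent copies. For $-1\le t<1$,

$$\mathbb P(\hat\theta\le t)=F_n(t):=\mathbb P\big(\psi_1(t)+\dots+\psi_n(t)\ge0\big).$$

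So the law of $\hat\theta$ depends only on the marginal law of $\psi(t)$ for each $t$. We prescribe these marginals and then couple them.

**Lemma 4.** *There is an absolute $C_0$ with the following property. Let $v\ge1/4$, $B=4v$ and $0<\beta\le e^{1-B}$. Let $a_0(t),\dots,a_J(t)$ be holomorphic on $|t|<3$, real for real $t$, and satisfy*

$$\sum_j|a_j(t)|\,(2j)!\,v^{-2j}\le\beta\,C_0^{-v}.\tag{12}$$

*Put $\rho_t(y)=e^{(v-1)y^2/2}\sum_ja_j(t)y^{2j}$ and $\kappa=ts+s^2/2$. Then there is a random function $\psi$, holomorphic on $|t|<3$ and strictly increasing on $[-2,2]$, such that $\mathbb E\exp(\sup|\psi|/8)\le C_0$ and, for $t\in[-2,2]$ and $s\in\mathbb C$,*

$$\mathbb Ee^{s\psi(t)}=e^\kappa\zeta,\qquad \zeta=1-\beta+\beta e^{(B-1)\kappa}+s\rho_t(s+t).\tag{13}$$

*Proof.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and set

$$D(t,x)=e^{tx-t^2/2}\sum_ja_j(t)\varphi_v^{(2j)}(x),\qquad \Delta(t,z)=\beta^{-1}D(t,Bt+\sqrt Bz).$$

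For $|t|<3$ and $|\operatorname{Im}z|\le1$, the point $x=Bt+\sqrt Bz$ equals $2\sqrt v\operatorname{Re}z+O(v)$. Cauchy's estimate with radius $v$ gives

$$|e^{tx-t^2/2}\varphi_v^{(2j)}(x)|\le(2j)!\,v^{-2j}\exp\big(-2(\operatorname{Re}z)^2+C\sqrt v\,|\operatorname{Re}z|+Cv\big).$$

By (12), $|\Delta(t,z)|\le c_0e^{-(\operatorname{Re}z)^2}$, where $c_0$ is as small as we wish if $C_0$ is large. Another Cauchy estimate gives $|\partial_z\Delta|<\varphi(z)$ for real $z$. So $\Phi-\Delta(t,\cdot)$ is a strictly increasing distribution function for real $t$.

For $g\in\mathbb R$, consider the equation

$$\Phi(z)-\Delta(t,z)=\Phi(g)\quad\text{on the disk }|z-g|\le r_g:=\frac1{4(1+|g|)}.$$

On this disk, $|\varphi(z)/\varphi(g)-1|\le e^{1/4}-1<\frac12$ and $|\Delta|<\frac12r_g\varphi(g)$. Rouché's theorem, comparing with $\varphi(g)(z-g)$, gives a unique solution $z(t,g)$. It is holomorphic in $t$ and real for real $t$. As $|z-g|\le1/4$, we have $|\partial_tz|\le1/4$ on $[-2,2]$.

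Take $g$ standard normal. Independently of $g$, set

$$\psi(t)=\begin{cases}t+g&\text{with probability }1-\beta,\\ Bt+\sqrt B\,z(t,g)&\text{with probability }\beta.\end{cases}$$

Then $\psi'\ge3/4$ on $[-2,2]$. In the second case $\sup|\psi|\le4B+\sqrt B|g|$, so the exponential moment bound follows from $\beta\le e^{1-B}$. The distribution function of $\psi(t)$ is

$$(1-\beta)\Phi(x-t)+\beta\,\Phi\big((x-Bt)/\sqrt B\big)-D(t,x).$$

Since $\int e^{sx}D(t,x)\,dx=e^\kappa\rho_t(s+t)$, integration by parts gives (13). ∎

We take a primitive of $\psi$ as the loss. It is convex and, by Jensen's inequality, satisfies Assumption 2 when $\Lambda_0$ is large. Differentiating (13) gives

$$\begin{aligned}\mathbb E\psi(t)&=(1-\beta+\beta B)t+\rho_t(t),\\ \mathbb E\psi(t)^2&=(1-\beta)(1+t^2)+\beta(B+B^2t^2)+2t\rho_t(t)+2(\partial_y\rho_t)(t).\end{aligned}\tag{14}$$

Fourier inversion gives $F_n(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}e^{n\kappa}\zeta^n\,ds/s$. Subtract the same formula with $\zeta=1$. The resulting integrand is entire and has Gaussian decay in vertical strips, so we may move the contour to $\operatorname{Re}s=-t$. We obtain

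$$F_n(t)=\Phi(\sqrt nt)+\frac{\varphi(\sqrt nt)}{\sqrt n}A_n,\qquad A_n=\mathbb E\Big[\frac{\zeta^n-1}s\Big],\tag{15}$$

where now $s=i\omega-t$ and $\omega\sim\mathcal N(0,1/n)$.

**Proof of Lemma 2.** Take $v=1/4$, $\beta=1$ and $a_0=0$. At first, treat $a=(a_1,\dots,a_J)$ as a free parameter in a small complex ball, and let $t$ be complex with $|t|<3$. Thus $\zeta=1+s\rho(i\omega)$, with $\rho(y)=e^{-3y^2/8}\sum_{j=1}^Ja_jy^{2j}$.

*Step 1: expansion of $A_n$.* We claim that, uniformly in $(t,a)$,

$$A_n(t,a)=\sum_{j=0}^{J-1}\alpha_j(t,a)n^{-j}+O(n^{-J}),\tag{16}$$

with bounded holomorphic coefficients. Put $g_\lambda(\omega)=e^{-\omega^2/2}(1+\lambda s\rho(i\omega))$. Then

$$A_n=\frac{n^{3/2}}{\sqrt{2\pi}}\int_0^1\!\!\int_{\mathbb R}g_\lambda(\omega)^{n-1}e^{-\omega^2/2}\rho(i\omega)\,d\omega\,d\lambda.$$

For small $a$ and real $\omega$,

$$|g_\lambda(\omega)|\le e^{-\omega^2/2}+C\|a\|\omega^2e^{-\omega^2/9}\le e^{-\omega^2/10}.$$

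The range $|\omega|>1$ therefore contributes $O(e^{-cn})$. On the complex disk $|\omega|\le2$, the integrand has the form $\omega^2e^{-n\omega^2f_1(\omega)}f_2(\omega)$, where $f_1,f_2$ are bounded and holomorphic in $(\omega,t,a)$, and $\operatorname{Re}f_1\ge1/4$.

Substituting $\omega=z/\sqrt n$ absorbs the factor $n^{3/2}$ and leaves the integrand $z^2\Psi(z,z/\sqrt n)$, with $\Psi(z,\omega)=e^{-z^2f_1(\omega)}f_2(\omega)$. For $|\omega|\le1$, each $\omega$-derivative of $\Psi$ is even in $z$ and is $O(e^{-z^2/4})$, by Cauchy's estimate. Expand in the second argument with a remainder of order $2J$. The odd terms integrate to zero, and extending the other integrals to $\mathbb R$ costs $O(e^{-cn})$. This proves (16).

*Step 2: matching a shifted Gaussian.* We have $A_n(t,0)=0$ and

$$\partial_{a_l}A_n(t,0)=(-1)^l(2l-1)!!\;n^{1-l}\Big(1-\frac3{4n}\Big)^{-l-1/2}.$$

Cauchy's estimate allows us to differentiate (16) in $a$. Hence $\alpha=(\alpha_0,\dots,\alpha_{J-1})$ satisfies $\alpha(t,a)=\Gamma a+O(\|a\|^2)$, where $\Gamma$ is triangular, invertible and independent of $t$.

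On the other hand,

$$\Phi\big(\sqrt n(t-b(1/n))\big)=\Phi(\sqrt nt)+\frac{\varphi(\sqrt nt)}{\sqrt n}A_n^*(t),\qquad A_n^*(t)=-\int_0^{nb(1/n)}e^{tx-x^2/(2n)}dx.$$

Since $b(0)=0$, the function $A_n^*(t)$ is entire in $(t,1/n)$. Let $\alpha^*(t)$ collect its first $J$ Taylor coefficients in $1/n$. They are $O(c)$ on $|t|<3$.

For small $c$, the map $a\mapsto a-\Gamma^{-1}(\alpha(t,a)-\alpha^*(t))$ is a contraction of a small ball, uniformly in $t$. Its fixed point $a(t)$ is holomorphic and is $O(c)$. It is real for real $t$, because the symmetry $\omega\mapsto-\omega$ makes $A_n$ real for real $(t,a)$. So (12) holds, and Lemma 4 supplies $\psi$. By (15) and (16),

$$F_n(t)-\Phi\big(\sqrt n(t-b(1/n))\big)=n^{-1/2}\varphi(\sqrt nt)\,e_n(t),$$

where $e_n$ is holomorphic and $O(n^{-J})$ on $|t|<3$. Then $e_n'=O(n^{-J})$ on $[-2,2]$. Both the supremum and the total variation of the right-hand side on that interval are therefore $O(n^{-J})$.

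Finally, $\rho_t(y)=O(y^2)$, so (14) gives $\mathbb E\psi(0)=0$ and $\mathbb E\psi'(0)=\mathbb E\psi(0)^2=1$. The loss with derivative $\psi(\cdot-\theta)$ has all the required properties. ∎

**Proof of Lemma 3.** In this proof $C$ is absolute, and $\delta$ is chosen small enough in terms of it.

*Step 1: the family.* With the convention $(-1)!!=1$, set

$$\rho(y)=e^{Ly^2/2}\sum_{j\le L}c_j\frac{(-Ly^2)^j}{(2j-1)!!}.$$

Then $\rho(0)=1$ and $|\rho(y)|\le C^L$ for $|y|\le2$. The inequalities $(2j-1)!!\ge j!$ and $x^j/j!\le4^je^{x/4}$ for $x\ge0$ give $|\rho(i\omega)|\le24^Le^{-L\omega^2/4}$ for real $\omega$. For $\omega\sim\mathcal N(0,1/n)$, a Gaussian integral gives

$$h_n:=\mathbb E\rho(i\omega)=\sqrt{\frac n{n+L}}\;p\Big(\frac L{n+L}\Big).\tag{17}$$

Apply Lemma 4 with $v=L+1$, $\beta=m^{-1/8}$ and $\rho_t=u\rho$, for $|u|\le\varepsilon=m^{-1/4}$. The left-hand side of (12) is at most $12^L\varepsilon$, so the hypotheses hold for small $\delta$ and large $m$. By (14) and the implicit function theorem, uniformly in $u$,

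$$\theta^*(u)=O(C^L\varepsilon),\qquad \frac{d\theta^*}{du}=-1+o(1),\qquad H=1+o(1),\qquad V=1+o(1).$$

These problems therefore belong to $\mathcal P$.

*Step 2: the local laws.* Let $n\le m^\delta$ and $t\in[-1,1]$. In (15) we have $\kappa=-(\omega^2+t^2)/2$, and

$$\chi:=\frac{\zeta-1}s=\beta(B-1)\frac{t+i\omega}2\int_0^1e^{\lambda(B-1)\kappa}d\lambda+u\rho(i\omega).$$

It follows that

$$|\zeta-1|+|\partial_t\zeta|\le C^L\beta\le1/n,\qquad |\chi|+|\partial_t\chi|\le C^L\beta(1+|\omega|).$$

The function $G(t,u)=A_n/n$ satisfies

$$G=\mathbb E\Big[\chi\int_0^1(1+\lambda(\zeta-1))^{n-1}d\lambda\Big],\qquad \partial_uG=\mathbb E[\zeta^{n-1}\rho(i\omega)].$$

After enlarging $C$, and with $\eta=m^{2\delta}C^L\beta\to0$, we obtain

$$|G|+|\partial_tG|+|\partial_uG-h_n|+|\partial_t\partial_uG|\le nC^L\beta\le\eta/n.\tag{18}$$

*Step 3: Fisher information.* Let $X\sim\mathcal N(0,1/n)$ and let $X^c$ be its clipped value. By (15), the density of $\hat\theta$ relative to the law of $X^c$ is $1-ntG+\partial_tG$ on $(-1,1)$. At $t=\pm1$, it is $1\mp\lambda_nG(\pm1,u)$, where

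$$\lambda_n=\frac{\sqrt n\,\varphi(\sqrt n)}{\Phi(-\sqrt n)}\le n+1.$$

By (18), this density is $1+O(\eta)$ everywhere, and its $u$-derivative is $-h_n\mathbb E[nX\mid X^c=t]+O(\eta)$. The conditional expectation has second moment at most $n$. The Fisher information of $\hat\theta$ is therefore at most

$$(1+O(\eta))\big(\sqrt n|h_n|+O(\eta)\big)^2\le(1+O(\eta))\,nh_n^2+O(\eta).$$

Sum over the nodes and apply (11) with $\vartheta=\theta^*$. Since $m\eta+\pi^2/\varepsilon^2=o(N)$, identity (17) completes the proof. ∎

## 7 Conclusion

Question (i) is answered by the Christoffel function of the size distribution. It gives the exact asymptotic price of aggregating local minimizers, and no nonlinear rule improves on signed weights computed from the sizes. Question (ii) is answered by the threshold $\log^3m$. Lognormal sizes attain it, and no size distribution in our model goes below it.

The results are asymptotic, in fixed dimension and for identically distributed data. The lower bounds are worst-case statements over $\mathcal P$, so a particular model, or a protocol with other messages, can be easier. At the breakpoints $\gamma=1/(2k-1)$, Theorem 3 only places the inflation factor between $K_{k-1}$ and $K_k$. At $\bar n\asymp\log^3m$, we obtain its order but not its constant.

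## References

Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver & Boyd.

Garin, M., Evgeniou, T. and Vayatis, N. A weighting scheme for one-shot federated learning. SSRN 4035732.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gu, J. and Chen, S. (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. arXiv:1410.2653.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.

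Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR* 22.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *JASA* 66.

Stanley, T. D. and Doucouliagos, H. (2014). Meta-regression approximations to reduce publication selection bias. *Research Synthesis Methods* 5.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. AMS.

Tepavčević, P., Jakovetić, D. and Savić, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

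Wang, Y., Zhu, Z. and He, X. (2022). ReBoot: distributed statistical learning via refitting bootstrap samples. arXiv:2207.09098.

Zhandry, M. (2012). How to construct quantum random functions. *FOCS*.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.
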